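# ESTIMATION OF STARSHAPED POISSON AND NORMAL MEANS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

A nonnegative vector is upper [lower] starshaped if each coordinate is at least [at most] the weighted average of the preceding ones. Shaked (1979) gave formulas for the maximum likelihood estimate of such a vector of Poisson or normal means, the weights being the sample sizes (divided by the known variances in the normal case). We derive these formulas by an induction whose step is a rescaling or a shift. The upper-starshaped normal formula is shown to be valid exactly when its first coordinate is nonnegative, which the original hypothesis does not ensure. The estimate is also obtained in the remaining case.

*AMS subject classifications.* Primary 62F30; secondary 62F10.

*Key words and phrases.* Starshaped vectors, order restrictions, maximum likelihood, least squares.

## 1. Introduction

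Fix positive weights $w_1,\dots,w_n$. For a real vector $\mathbf x$ write

$$W(m)=\sum_{i=1}^m w_i,\qquad \bar x_m=\frac1{W(m)}\sum_{i=1}^m w_ix_i .$$

A nonnegative vector $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ is *upper-starshaped* if $\mu_m\ge\bar\mu_{m-1}$ for $2\le m\le n$, and *lower-starshaped* if $\mu_m\le\bar\mu_{m-1}$ for $2\le m\le n$. The two cones are denoted by $\mathcal C_u$ and $\mathcal C_l$. They describe means that rise or fall on the average, as the hazard rates of an IHRA or DHRA life distribution do.

Shaked (1979) found explicit maximum likelihood estimates (m.l.e.'s) of starshaped Poisson and normal means. He checked optimality conditions for them with the help of three summation identities, each proved by induction. The shortest earlier route that we know is a change of parameters that separates the constraints; see Dykstra and Robertson (1982) for multinomial and Poisson parameters, and Dykstra and Robertson (1983) for normal means without a sign restriction. Dykstra (1984) treated starshaped projections through dual cones.

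The proof given here stays in the original parameters and rests on one observation. Rescaling Poisson means, or shifting normal means, changes the log likelihood by an affine function of the means. With the right rescaling or shift, that function is a constant plus a multiple of the slack $\mu_n-\bar\mu_{n-1}$ in the last constraint. This removes the constraint and reduces $n$ by one.

Section 2 treats the Poisson problem, including zero counts. Section 3 treats the normal problem. Our theorems carry the same numbers as Shaked's. His Theorems 2.1, 2.1′ and 3.1′ are proved in full. His Theorem 3.1 is false as stated, so we prove a corrected version that covers all data. Section 4 compares the proofs, and Section 5 contains the counterexample.

## 2. The Poisson extremum problem

Take independent samples of sizes $w_1,\dots,w_n$ from Poisson populations with means $\mu_1,\dots,\mu_n$, and let $g_1,\dots,g_n$ be the sample means. Up to a constant, the log likelihood is

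$$L(\boldsymbol\mu)=\sum_{i=1}^n w_i(g_i\log\mu_i-\mu_i). \tag{2.1}$$

In what follows the weights may be any positive reals. The conventions are $\log0=-\infty$, $0\log 0=0$, $0/0=1$, and $x/0=\infty$ for $x>0$. Empty products are 1 and empty sums are 0. By the definition of $\bar g_n$,

$$W(n-1)(\bar g_{n-1}-\bar g_n)=w_n(\bar g_n-g_n). \tag{2.2}$$

In particular $\bar g_n$ lies between $\bar g_{n-1}$ and $g_n$, strictly if they differ.

The estimate is built from left to right. A new observation $g_n\ge\bar g_{n-1}$ is appended as it is. Otherwise the current estimate is scaled down to have average $\bar g_n$, and $\bar g_n$ is appended. For example, with unit weights and $\mathbf g=(2,6,1,5)$, the successive estimates are

$$(2),\qquad(2,6),\qquad(\tfrac32,\tfrac92,3),\qquad(\tfrac32,\tfrac92,3,5).$$

**THEOREM 2.1.** *If all $g_i\ge0$, then (2.1) has a unique maximizer on $\mathcal C_u$, namely*

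$$\mu_m^*=\max(g_m,\bar g_m)\prod_{j=m+1}^n\min(1,\bar g_j/\bar g_{j-1}),\qquad m=1,\dots,n. \tag{2.3}$$

*It satisfies $\bar\mu_n^*=\bar g_n$.*

**PROOF.** For $x\ge0$, the function $x\log t-t$ of $t\ge0$ attains its maximum at $t=x$ and nowhere else. This settles $n=1$.

Let $n>1$, and let $\mathbf u$ be the solution for $g_1,\dots,g_{n-1}$ given by induction, so that $\bar u_{n-1}=\bar g_{n-1}$. Enlarge $\mathcal C_u$ to a set $\mathcal D$ by weakening the last constraint to $\mu_n\ge0$. In $\mathcal D$ the last coordinate varies independently of the others, so $(\mathbf u,g_n)$ is the unique maximizer of $L$ on $\mathcal D$.

If $g_n\ge\bar g_{n-1}$, then (2.3) reads $\boldsymbol\mu^*=(\mathbf u,g_n)$. This vector lies in $\mathcal C_u$ and has average $\bar g_n$, and we are done.

If $g_n<\bar g_{n-1}$, put $a=\bar g_{n-1}/\bar g_n>1$ and $b=g_n/\bar g_n\ge 0$. Now (2.3) reads $\boldsymbol\mu^*=(\mathbf u/a,\bar g_n)$. Thus $\bar\mu^*_{n-1}=\mu_n^*=\bar g_n$, so $\boldsymbol\mu^*$ lies in $\mathcal C_u$ and has average $\bar g_n$. The map

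$$T\boldsymbol\mu=(a\mu_1,\dots,a\mu_{n-1},b\mu_n)$$

sends $\mathcal C_u$ into $\mathcal D$, and sends $\boldsymbol\mu^*$ to the maximizer $(\mathbf u,g_n)$. By (2.2), $\lambda:=W(n-1)(a-1)=w_n(1-b)>0$. Substitution in (2.1) therefore gives

$$L(T\boldsymbol\mu)=L(\boldsymbol\mu)+\lambda(\mu_n-\bar\mu_{n-1})+c, \tag{2.4}$$

where $c=W(n-1)\bar g_{n-1}\log a+w_ng_n\log b$ is a finite constant. Hence, for every $\boldsymbol\mu\in\mathcal C_u$,

$$L(\boldsymbol\mu)+c\ \le\ L(T\boldsymbol\mu)\ \le\ L(T\boldsymbol\mu^*)\ =\ L(\boldsymbol\mu^*)+c. \tag{2.5}$$

Equality throughout requires $\mu_n=\bar\mu_{n-1}$ and $T\boldsymbol\mu=T\boldsymbol\mu^*$, which force $\boldsymbol\mu=\boldsymbol\mu^*$. □

The lower-starshaped case differs only by a sign.

**THEOREM 2.1′.** *If $g_1>0$ and all $g_i\ge0$, then (2.1) has a unique maximizer on $\mathcal C_l$, namely*

$$\mu_m^*=\min(g_m,\bar g_m)\prod_{j=m+1}^n\max(1,\bar g_j/\bar g_{j-1}),\qquad m=1,\dots,n. \tag{2.3′}$$

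*It satisfies $\bar\mu_n^*=\bar g_n$.*

**PROOF.** Repeat the preceding proof with $\mathcal C_l$ in place of $\mathcal C_u$, the two cases being $g_n\le\bar g_{n-1}$ and $g_n>\bar g_{n-1}$. In the second case $a<1$, and $a>0$ because $g_1>0$. Thus $\lambda<0$, so the term $\lambda(\mu_n-\bar\mu_{n-1})$ in (2.4) is nonnegative on $\mathcal C_l$. This gives (2.5), with the same conditions for equality. □

Shaked's supplement for $g_1=0$ also follows. Suppose $g_k$ is the first positive observation. When $n=k$, every $\boldsymbol\mu\in\mathcal C_l$ has $\bar\mu_k\ge\mu_k$, so

$$L(\boldsymbol\mu)=W(k)(\bar g_k\log\mu_k-\bar\mu_k)\le W(k)(\bar g_k\log\mu_k-\mu_k)\le L(\bar g_k,\dots,\bar g_k).$$

Start the induction from this constant maximizer and drop the assertions of uniqueness. The result is a maximizer given by (2.3′) for $m\ge k$, with $\mu_1^*=\dots=\mu_k^*$. If no observation is positive, the maximizer is $\mathbf 0$.

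## 3. Least squares estimation (the normal extremum problem)

Now let $g_1,\dots,g_n$ be independent and normal, with means $\mu_i$ and known variances $1/w_i$. Up to a constant, the log likelihood is

$$L(\boldsymbol\mu)=-\tfrac12\sum_{i=1}^n w_i(g_i-\mu_i)^2. \tag{3.1}$$

Shifts take the place of rescalings. Since shifts do not preserve signs, we work first on

$$\mathcal A=\{\boldsymbol\mu\in\mathbb R^n:\mu_m\ge\bar\mu_{m-1},\ 2\le m\le n\}.$$

Note that $\mathcal C_u=\{\boldsymbol\mu\in\mathcal A:\mu_1\ge0\}$.

**THEOREM 3.1.** *For arbitrary real $g_1,\dots,g_n$ put*

$$\mu_m^*=\max(g_m,\bar g_m)-\sum_{j=m+1}^n\frac{w_j}{W(j)}(\bar g_{j-1}-g_j)^+,\qquad m=1,\dots,n, \tag{3.2}$$

*where $x^+=\max(x,0)$.*

(i) *The vector $\boldsymbol\mu^*$ is the unique maximizer of (3.1) on $\mathcal A$, and $\bar\mu^*_n=\bar g_n$. Consequently it is the unique maximizer on $\mathcal C_u$ if and only if $\mu_1^*\ge0$.*

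(ii) *If $\mu_1^*<0$, there is a $\tau>0$ for which (3.2), applied to $(g_1+\tau,g_2,\dots,g_n)$, gives a vector with first coordinate 0. That vector is the unique maximizer of (3.1), with the original data, on $\mathcal C_u$.*

**PROOF.** (i) The case $n=1$ is clear. For $n>1$ let $\mathbf u$ be the solution for $g_1,\dots,g_{n-1}$, and let $\mathcal D$ be $\mathcal A$ with its last constraint deleted. Then $(\mathbf u,g_n)$ is the unique maximizer on $\mathcal D$. If $g_n\ge\bar g_{n-1}$, this vector equals $\boldsymbol\mu^*$, lies in $\mathcal A$ and has average $\bar g_n$.

Otherwise put

$$a=\bar g_{n-1}-\bar g_n=\frac{w_n}{W(n)}(\bar g_{n-1}-g_n)>0,\qquad b=g_n-\bar g_n.$$

Then $\boldsymbol\mu^*=(u_1-a,\dots,u_{n-1}-a,\bar g_n)$, so again $\bar\mu_{n-1}^*=\mu_n^*=\bar g_n$ and $\boldsymbol\mu^*\in\mathcal A$. The map

$$T\boldsymbol\mu=(\mu_1+a,\dots,\mu_{n-1}+a,\mu_n+b)$$

sends $\mathcal A$ into $\mathcal D$ and $\boldsymbol\mu^*$ to $(\mathbf u,g_n)$. By (2.2), $\lambda:=W(n-1)a=-w_nb>0$, and expanding the squares gives (2.4) with this $\lambda$ and some constant $c$. Thus (2.5) holds on $\mathcal A$, with equality throughout only at $\boldsymbol\mu^*$.

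(ii) The first coordinate in question is continuous in $\tau$ and negative at $\tau=0$. For large $\tau$, each observation after the first is below the average of its predecessors. The sum in (3.2) then telescopes, and the first coordinate is $\bar g_n+w_1\tau/W(n)$, which is eventually positive. Hence it vanishes at some $\tau>0$.

Let $\mathbf v$ be the resulting vector, and let $L_\tau$ be (3.1) for the modified data. Then

$$L(\boldsymbol\mu)=L_\tau(\boldsymbol\mu)-\tau w_1\mu_1+\text{constant}.$$

On $\mathcal C_u$, the vector $\mathbf v$ uniquely maximizes the first term by (i), and it maximizes the second because $v_1=0$. □

For lower-starshaped means and nonnegative data, no correction is needed.

**THEOREM 3.1′.** *If all $g_i\ge0$, then (3.1) has a unique maximizer on $\mathcal C_l$, namely*

$$\mu_m^*=\min(g_m,\bar g_m)+\sum_{j=m+1}^n\frac{w_j}{W(j)}(g_j-\bar g_{j-1})^+,\qquad m=1,\dots,n. \tag{3.2′}$$

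**PROOF.** By Theorem 3.1(i) applied to $-\mathbf g$, this vector is the unique maximizer on $-\mathcal A\supset\mathcal C_l$. Every term in (3.2′) is nonnegative, so the vector lies in $\mathcal C_l$. □

## 4. Discussion

The formulas, and the rule that a constraint violated by the data becomes an equality, are due to Shaked. Pooling a violator with its predecessors is familiar from isotonic regression (Barlow et al. (1972)), and (2.5) is the usual sufficiency argument for a Lagrange multiplier $\lambda$. What is added here is (2.4): the Lagrangian for the last constraint is, up to a constant, the *same* log likelihood evaluated at $T\boldsymbol\mu$. Its maximizer is therefore already known from the induction hypothesis. This replaces Shaked's two optimality criteria, his three identities and his separate argument for uniqueness.

For comparison, the change of parameters mentioned in Section 1 runs as follows in the Poisson case. One splits off the total $W(n)\bar\mu_n$ and introduces the ratios

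$$\theta_m=\frac{W(m)\bar\mu_m}{W(m+1)\bar\mu_{m+1}}.$$

One then inverts this substitution, translates the constraints, and collects exponents to factor the likelihood into binomial terms. Each term is maximized over an interval, and the results are multiplied back together to recover (2.3). Vanishing partial sums, which occur in (2.3) when $g_1=0$, need separate attention because the ratios are then undetermined. The normal case calls for a different substitution and a verification that the contrasts $\mu_m-\bar\mu_{m-1}$ are orthogonal.

That decomposition is useful for the distribution theory of tests, but the proof above needs none of its steps. The only maximizations carried out directly are those of a single log likelihood term with no order restriction. The product (2.3) and the sum (3.2) record the successive rescalings and shifts. Zero counts and uniqueness in Theorem 2.1 are covered by the same lines as optimality.

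## 5. A numerical example

Shaked's Theorem 3.1 asserts that (3.2) solves the problem on $\mathcal C_u$ whenever all $\bar g_i\ge0$. Its proof does not check the constraint $\mu_1^*\ge0$, and this constraint can fail even for positive data.

Take unit weights and $\mathbf g=(1,37,1)$. The running averages are $1,19,13$, and (3.2) gives

$$\boldsymbol\mu^*=(-5,31,13)\notin\mathcal C_u.$$

Theorem 3.1(ii) applies with $\tau=6$. The modified data $(7,37,1)$ have running averages $7,22,15$, and (3.2) turns them into $(0,30,15)$. This is the upper-starshaped m.l.e. for the original data.
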